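# A short proof of corrected oracle properties for subset ARMA selection by the adaptive Lasso

Claude

*Autonomous unpublished manuscript*

Chen and Chan (2011) select a subset ARMA model by an adaptive Lasso regression in which long-autoregression residuals replace the innovations. Their oracle theorem is false as printed: we give Gaussian moving-average counterexamples to both of its conclusions. We give a short proof of a corrected theorem under their moment, rate and tuning assumptions. If at least one of the two order bounds equals the true order, the estimator selects the right model with probability tending to one and is asymptotically equivalent to two-step least squares on that model. Its limit is normal, with an explicit sandwich covariance in place of the printed one. The same conclusions hold for arbitrary upper bounds if a rank reduction step is added. The proof rests on one variance bound, a one-step recursion and the martingale central limit theorem.

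AMS 2000 subject classifications: Primary 62M10; secondary 62J07.

Keywords and phrases: Generated regressors, Long autoregression, Normal equations, Oracle properties, Selection consistency.

## 1. INTRODUCTION

Let $\{y_t\}$ be a zero-mean, strictly stationary and ergodic series satisfying

$$\alpha^*(B)y_t=\beta^*(B)\epsilon_t, \tag{1}$$

where $B$ is the backshift operator and the innovations $\epsilon_t$ have variance $\sigma^2>0$. The polynomials $\alpha^*(z)=\sum_j\alpha_j^*z^j$ and $\beta^*(z)=\sum_j\beta_j^*z^j$ have degrees $p^*$ and $q^*$ and constant terms 1. The subset selection problem is to find which of their coefficients are nonzero.

Durbin [10] and Hannan and Rissanen [13] turned (1) into a linear regression by estimating the innovations from a long autoregression. The limit theory of such preliminary estimators is classical; see [8, 12, 16], and [9] for vector series. So is the fact that estimated regressors can change a limiting covariance [15]. We claim no priority for the limit law of the unpenalized estimator.

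Chen and Chan [7] added the adaptive Lasso penalty of [19] to this regression and stated oracle properties in their Theorem 3.7. Their argument imports uniform almost sure rates of iterated-logarithm type from [11, 13], derives four further lemmas, and then uses convergence of minimizers of random convex functions as in [14, 19]. We know of no other proof for this estimator. Different penalized estimators are treated in [6] and [17], and the latter work emphasizes that the regressors can have a singular covariance matrix.

The theorem of [7] cannot be proved as printed, for two reasons. First, Lemma 3.5 of [7] discards a term that is in general as large as the term retained, so the stated covariance is wrong. Second, the matrix declared nonsingular in Lemma 3.4 of [7] is singular whenever both order bounds exceed the true orders. The probability of correct selection can then tend to zero.

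We prove the theorem with the correct covariance whenever that matrix is nonsingular, with no other added assumption. A small change to the procedure covers the singular case. The main simplification is that we never expand the estimated autoregressive coefficients. Their normal equations give the effect of the first step at lag zero, and the state equation of the model carries it to the other lags. Crude bounds suffice for everything else. For the penalty we use the familiar comparison of objective values followed by the optimality conditions, as in [1] and the selection argument of [19]. No result of [7, 11, 13] is used.

## 2. ADAPTIVE LASSO PROCEDURE AND THE PRINTED CLAIM

Fix bounds $p\ge p^*$ and $q\ge q^*$, pad the coefficients with zeros, and put

$$x_t=(y_{t-1},\dots,y_{t-p},\epsilon_{t-1},\dots,\epsilon_{t-q})^\top,\qquad \tau^*=(-\alpha_1^*,\dots,-\alpha_p^*,\beta_1^*,\dots,\beta_q^*)^\top .$$

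Then $y_t=x_t^\top\tau^*+\epsilon_t$. Given $y_1,\dots,y_T$, the procedure of [7] has two steps.

I. Fit an autoregression of order $n$, by least squares or by the Yule–Walker equations with autocovariances $T^{-1}\sum_{t=1}^{T-k}y_ty_{t+k}$. Write its residuals as $\hat\epsilon_t=y_t+\sum_{j=1}^n\hat a_jy_{t-j}$. Let $\hat x_t$ be $x_t$ with $\hat\epsilon$ in place of $\epsilon$.

II. With $m=n+\max(p,q)+1$, compute

$$\hat\tau=\arg\min_\tau\Big\{\sum_{t=m}^T(y_t-\hat x_t^\top\tau)^2+\lambda_T\sum_{j=1}^{p+q}\hat w_j|\tau_j|\Big\},\qquad \hat w_j=|\tilde\tau_j|^{-\eta}, \tag{2}$$

where $\tilde\tau$ minimizes the sum of squares alone.

An infinite weight forces its coefficient to be zero. The exponent $\eta>0$ and the nonrandom tuning sequence satisfy

$$\lambda_T/\sqrt T\to0,\qquad \lambda_TT^{(\eta-1)/2}\to\infty. \tag{3}$$

Let $\mathcal A=\{j:\tau_j^*\ne0\}$, $\hat{\mathcal A}=\{j:\hat\tau_j\ne0\}$ and $C=E(x_tx_t^\top)$. A subscript $\mathcal A$ denotes the corresponding subvector or principal submatrix. Under (3) and A1–A3 below, Theorem 3.7 of [7] asserts that

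$$\sqrt T(\hat\tau_{\mathcal A}-\tau^*_{\mathcal A})\to_d N(0,\sigma^2C_{\mathcal A}^{-1})\qquad\text{and}\qquad P(\hat{\mathcal A}=\mathcal A)\to1. \tag{4}$$

The correct covariance involves the state equation

$$x_{t+1}=Fx_t+g\epsilon_t, \tag{5}$$

where the matrix $F$ and the vector $g$ are given by

$$Fv=(\tau^{*\top}v,v_1,\dots,v_{p-1};\ 0,v_{p+1},\dots,v_{p+q-1})^\top,\qquad g=(1,0,\dots,0;\ 1,0,\dots,0)^\top.$$

The two blocks have lengths $p$ and $q$, and a block of length zero is omitted. Define

$$\beta^*(F)=I+\sum_{k=1}^q\beta_k^*F^k,\qquad D=\beta^*(F)\,C\,\beta^*(F)^\top.$$

## 3. ASYMPTOTIC PROPERTIES OF THE ESTIMATOR

### 3.1 Assumptions and preliminary results

The assumptions are those of [7].

**A1.** The polynomials $\alpha^*$ and $\beta^*$ share no zero, and neither vanishes in the closed unit disc.

**A2.** With $\mathcal F_t=\sigma(\epsilon_s:s\le t)$, we have $E(\epsilon_t\mid\mathcal F_{t-1})=0$, $E(\epsilon_t^2\mid\mathcal F_{t-1})=\sigma^2$ and $E\epsilon_t^4<\infty$.

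**A3.** The nonrandom order $n$ tends to infinity, and $c\log T\le n\le(\log T)^b$ for some $b>1$ and $c\ge(2\log\rho_0)^{-1}$. Here $\rho_0$ is the least modulus of a zero of $\beta^*$, with $\rho_0=\infty$ if $q^*=0$.

By A1, $y_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$ and $\epsilon_t=\sum_{j\ge0}a_jy_{t-j}$, where $\sum|\psi_j|<\infty$ and $a_j=O(\rho^{-j})$ for every $1<\rho<\rho_0$. Put $\delta=T^{-1/3}$. Then

$$\sum_{j>n-k}|a_j|=O(\delta)\qquad\text{for each fixed }k. \tag{6}$$

Indeed, if $q^*>0$ we take $\rho=\rho_0^{2/3}$ and use A3. If $q^*=0$ the sum is eventually zero.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For scalar or vector sequences $U$ and $V$, let

$$\langle U,V\rangle=\frac1T\sum_{t=m}^TU_tV_t^\top,\qquad \|U\|^2=\frac1T\sum_{t=m}^T|U_t|^2 .$$

Thus $|\langle U,V\rangle|\le\|U\|\|V\|$. The symbol $\simeq$ joins two quantities whose difference has norm $o_p(T^{-1/2})$. We repeatedly use the fact that every power of $n$ grows more slowly than every positive power of $T$. All four lemmas assume A1–A3 and allow any $p\ge p^*$ and $q\ge q^*$.

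**Lemma 3.1.** *There is a constant $K$ such that, for all $U=\sum_{i\ge0}\phi_iB^i\epsilon$ and $V=\sum_{j\ge0}\phi'_jB^j\epsilon$ with nonrandom, absolutely summable coefficients,*

$$\big(E|\langle U,V\rangle-EU_0V_0|^2\big)^{1/2}\le KT^{-1/2}\sum_i|\phi_i|\sum_j|\phi'_j|.$$

*Proof.* For each $i$ and $j$, the variables $\epsilon_{t-i}\epsilon_{t-j}-\sigma^2\mathbf 1_{\{i=j\}}$ are martingale differences in $t$, with variance at most $E\epsilon_0^4$. Since $m/T=O(T^{-1/2})$, the bound holds for $U=B^i\epsilon$ and $V=B^j\epsilon$, uniformly in $i$ and $j$. Minkowski's inequality gives the general case. □

The next lemma contains all that we need about Step I. Its first part is a rough bound of a kind going back to [2]; see [5] for a recent version.

**Lemma 3.2.** *Let $d=\hat\epsilon-\epsilon$. For each fixed $k\ge0$,*

$$\text{(a) }\ \|B^kd\|=o_p(T^{-1/4}),\qquad \text{(b) }\ \langle\epsilon,B^kd\rangle\simeq0,\qquad \text{(c) }\ \langle x,\hat\epsilon\rangle\simeq0 .$$

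*Also, $d_t=o_p(1)$ along any nonrandom sequence of times.*

*Proof.* Let $Y_t=(y_{t-1},\dots,y_{t-n})^\top$, $a=(a_1,\dots,a_n)^\top$, $h=\hat a-a$ and $r=\sum_{j>n}a_jB^jy$. Then

$$d=h^\top Y-r. \tag{7}$$

For either fitting method, the normal equations have the form $(\langle Y,Y\rangle+R)\hat a=-\langle Y,y\rangle-R_0$, that is,

$$\langle Y,\hat\epsilon\rangle=-R\hat a-R_0. \tag{8}$$

Here $R$ and $R_0$ are end corrections. Each of their entries is $T^{-1}$ times a sum of at most $m$ products $y_sy_t$, so $|R|+|R_0|=O_p(n^2/T)$. Substituting (7) into (8) gives

$$(\langle Y,Y\rangle+R)h=\langle Y,r\rangle-\langle Y,\epsilon\rangle-Ra-R_0 .$$

By Lemma 3.1, the matrix on the left is within $O_p(n/\sqrt T)$ of $E(Y_tY_t^\top)$, whose eigenvalues are at least $\sigma^2\min_{|z|=1}|\beta^*(z)/\alpha^*(z)|^2>0$. Stationarity, (6) and Lemma 3.1 also give

$$\|B^kY\|=O_p(\sqrt n),\qquad \|B^kr\|=O_p(\delta),$$

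$$|\langle B^kY,\epsilon\rangle|=O_p(\sqrt{n/T}),\qquad \langle B^kr,\epsilon\rangle=O_p(\delta/\sqrt T).$$

Hence $|h|=O_p(\sqrt n\,\delta)$. By (7), both $\|B^kd\|$ and $d_t$ are $O_p(n\delta)$, and $\langle\epsilon,B^kd\rangle=O_p(n\delta/\sqrt T)$. This proves everything except (c).

Since $|\hat a|=O_p(1)$, equation (8) now yields

$$|\langle Y,\hat\epsilon\rangle|=O_p(n^2/T). \tag{9}$$

Truncate the autoregressive expansions of $\epsilon_{t-1},\dots,\epsilon_{t-q}$ to write $x_t=MY_t+r'_t$, with $M$ nonrandom and $|M|=O(1)$. By (6), each entry of $r'_t$ is a linear combination of past values of $y$ with absolute coefficient sum $O(\delta)$. Therefore

$$\langle x,\hat\epsilon\rangle=M\langle Y,\hat\epsilon\rangle+\langle r',\epsilon\rangle+\langle r',d\rangle=O_p\big(n^2/T+\delta/\sqrt T+n\delta^2\big)\simeq0.\qquad\square$$

### 3.2 Oracle properties

Define the error, Gram matrix and score of the second regression by

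$$\tilde\epsilon=y-\hat x^\top\tau^*=\epsilon-\sum_{k=1}^q\beta_k^*B^kd,\qquad G=\langle\hat x,\hat x\rangle,\qquad s=\sqrt T\langle\hat x,\tilde\epsilon\rangle .$$

We find the limits of $G$ and $s$, and then deduce the theorem.

**Lemma 3.3.** *We have $G=C+o_p(T^{-1/4})$. The null space of $C$ has dimension $\kappa=\min(p-p^*,q-q^*)$.*

*Proof.* Each entry of $\hat x-x$ is $0$ or $B^kd$ with $k\le q$. The first claim therefore follows from Lemmas 3.1 and 3.2(a).

Linear combinations of the entries of $x_t$ have the form $P(B)y_t+Q(B)\epsilon_t$, where $P(0)=Q(0)=0$, $\deg P\le p$ and $\deg Q\le q$. Such a combination has variance zero exactly when $P\beta^*+Q\alpha^*=0$. By coprimality, this means $(P,Q)=(L\alpha^*,-L\beta^*)$ for a polynomial $L$ with $L(0)=0$ and $\deg L\le\kappa$. These polynomials form a space of dimension $\kappa$. □

**Lemma 3.4.** *We have $\langle\hat x,\tilde\epsilon\rangle\simeq\beta^*(F)\langle x,\epsilon\rangle$, and $s\to_dN(0,\sigma^2D)$.*

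*Proof.* Put $S_k=\langle x,B^kd\rangle$. Lemma 3.2(c) says that $S_0\simeq-\langle x,\epsilon\rangle$. For $k\ge1$, shift the summation index by one, which changes two end terms of size $O_p(1/T)$. Then (5) and Lemma 3.2(b) give

$$S_k\simeq\langle Fx+g\epsilon,B^{k-1}d\rangle\simeq FS_{k-1}.$$

Thus $S_k\simeq-F^k\langle x,\epsilon\rangle$. Lemma 3.2(a, b) also gives $\langle\hat x-x,\tilde\epsilon\rangle\simeq0$, so

$$\langle\hat x,\tilde\epsilon\rangle\simeq\langle x,\epsilon\rangle-\sum_{k=1}^q\beta_k^*S_k\simeq\beta^*(F)\langle x,\epsilon\rangle. \tag{10}$$

The martingale central limit theorem [3], with the Cramér–Wold device, states that $N^{-1/2}\sum_{t=1}^N\zeta_t$ is asymptotically normal with mean zero and covariance $E(\zeta_0\zeta_0^\top)$ for every stationary, ergodic, square-integrable martingale difference sequence $\zeta_t$. By A2 it applies to $\zeta_t=x_t\epsilon_t$, with covariance $\sigma^2C$. Stationarity and $m/T\to0$ then give $\sqrt T\langle x,\epsilon\rangle\to_dN(0,\sigma^2C)$. □

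The sum over $k$ in (10) is the term discarded in [7].

**Theorem 3.5 (Oracle properties).** *Assume A1–A3 and (3). Suppose that $C$ is nonsingular or, equivalently, that $p=p^*$ or $q=q^*$. Then the following hold.*

(i) *Asymptotic normality:*

$$\sqrt T(\hat\tau_{\mathcal A}-\tau_{\mathcal A}^*)\to_dN\big(0,\ \sigma^2C_{\mathcal A}^{-1}D_{\mathcal A}C_{\mathcal A}^{-1}\big).$$

*Moreover, $\hat\tau_{\mathcal A}\simeq\hat\tau^{o}$, where $\hat\tau^o$ is the oracle least squares estimator from the regression of $y_t$ on $(\hat x_t)_{\mathcal A}$, $m\le t\le T$.*

(ii) *Selection consistency: $P(\hat{\mathcal A}=\mathcal A)\to1$.*

*Proof.* By Lemmas 3.3 and 3.4, the least eigenvalue of $G$ has a positive limit in probability, and $\sqrt T(\tilde\tau-\tau^*)=G^{-1}s=O_p(1)$. Put

$$\mu_j=\frac{\lambda_T\hat w_j}{2\sqrt T}=\frac{\lambda_TT^{(\eta-1)/2}}{2|\sqrt T\tilde\tau_j|^{\eta}},\qquad u=\sqrt T(\hat\tau-\tau^*).$$

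By (3), $\mu_j\to_p0$ for $j\in\mathcal A$ and $\mu_j\to_p\infty$ for $j\notin\mathcal A$.

The objective in (2) is no larger at $\hat\tau$ than at $\tau^*$. Hence

$$u^\top Gu\le2s^\top u+2\sum_{j\in\mathcal A}\mu_j|u_j|\le2(|s|+|\mu_{\mathcal A}|)\,|u|,$$

and so $u=O_p(1)$. In particular, $P(\mathcal A\subseteq\hat{\mathcal A})\to1$.

The optimality conditions for (2) are

$$|(s-Gu)_j|\le\mu_j\ \text{ for all }j,\qquad (s-Gu)_j=\mu_j\operatorname{sgn}\hat\tau_j\ \text{ if }\hat\tau_j\ne0. \tag{11}$$

Since $s-Gu=O_p(1)$, the second condition shows that $P(\hat\tau_j\neq0)\to0$ for $j\notin\mathcal A$. This proves (ii).

On the event $\hat{\mathcal A}=\mathcal A$, the first condition gives $|s_{\mathcal A}-G_{\mathcal A}u_{\mathcal A}|\le|\mu_{\mathcal A}|$. Thus

$$u_{\mathcal A}=G_{\mathcal A}^{-1}s_{\mathcal A}+o_p(1)=\sqrt T(\hat\tau^o-\tau^*_{\mathcal A})+o_p(1),$$

and (i) follows from Lemmas 3.3 and 3.4. □

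Under the hypotheses of the theorem, the covariance in (4) is correct exactly when $D_{\mathcal A}=C_{\mathcal A}$. This includes pure autoregressions, for which $\beta^*(F)=I$.

For arbitrary bounds we can use the old idea of reading the excess order from the rank of a moment matrix [18]. Let $\hat\kappa$ be the number of eigenvalues of $G$ below $T^{-1/4}$, capped at $\min(p,q)$.

**Corollary 3.6.** *Assume A1–A3 and (3), with any $p\ge p^*$ and $q\ge q^*$. Carry out Step II, including the computation of the weights, with the bounds $(p-\hat\kappa,q-\hat\kappa)$, and set the omitted coefficients to zero. This modified estimator satisfies (i) and (ii) of Theorem 3.5.*

*Proof.* By Lemma 3.3, the ordered eigenvalues of $G$ and $C$ differ by $o_p(T^{-1/4})$, so $P(\hat\kappa=\kappa)\to1$. Theorem 3.5 applies to the bounds $(p-\kappa,q-\kappa)$.

The matrices $C_{\mathcal A}$ and $D_{\mathcal A}$ do not depend on the bounds. Indeed, by (5), they are the covariance matrices of the active entries of $x_t$ and of $\sum_{k\ge0}\beta_k^*E(x_{t+k}\mid\mathcal F_{t-1})$. Finally, lowering $m$ by $\kappa$ changes $\hat\tau^o$ by only $O_p(1/T)$. □

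## 4. PERFORMANCE IN TWO MOVING-AVERAGE MODELS

This section shows that neither correction can be dropped. It plays no part in the proof above. The innovations are independent standard normal variables, $n$ is any sequence satisfying A3, and either fitting method may be used in Step I.

**Proposition 4.1 (The printed covariance fails).** *Let $y_t=\epsilon_t+\frac12\epsilon_{t-1}+\frac14\epsilon_{t-2}$ and $(p,q)=(0,2)$, and assume (3). The limiting covariance of $\sqrt T(\hat\tau-\tau^*)$ is*

$$\begin{pmatrix}1&1/2\\1/2&5/4\end{pmatrix},$$

*whereas (4) gives the identity matrix.*

*Proof.* Both zeros of $\beta^*$ have modulus 2, so Theorem 3.5 applies. Here $\mathcal A=\{1,2\}$, $C=I$, and

$$F=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad \beta^*(F)=\begin{pmatrix}1&0\\1/2&1\end{pmatrix}.$$

The limiting covariance is $\beta^*(F)\beta^*(F)^\top$. □

The same covariance is known for the innovations estimator of these two coefficients [4].

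The second example is related to the tendency of the two-step regression to overfit, discussed in [11]. It covers the value $\eta=2$ used in [7].

**Proposition 4.2 (Selection fails).** *Let $y_t=\epsilon_t+\frac12\epsilon_{t-1}$ and $(p,q)=(1,2)$, so that $\tau^*=(0,\frac12,0)^\top$. Then $\tilde\tau\to_p(\frac25,\frac1{10},-\frac15)^\top$. For every $\eta\ge1$ and every tuning sequence satisfying (3), the estimator (2) has $P(\hat{\mathcal A}=\mathcal A)\to0$.*

*Proof.* **Step 1: the residual error.** We have $d=\sum_{j=1}^{n+1}\theta_jB^j\epsilon$, where

$$1+\sum_{j=1}^{n+1}\theta_jz^j=\Big(1+\sum_{j=1}^n\hat a_jz^j\Big)\Big(1+\frac z2\Big). \tag{12}$$

Set $\theta_j=0$ for all other $j$. By Lemma 3.1,

$$\big|(\langle B^i\epsilon,B^j\epsilon\rangle)_{1\le i,j\le n+3}-I\big|=O_p(n/\sqrt T). \tag{13}$$

Put $Z_j=\sqrt T\langle B^j\epsilon,\epsilon\rangle$, $\nu_j=\langle B^j\epsilon,\hat\epsilon\rangle$ and $\omega_j=(-\frac12)^{n+1-j}$. Let $\theta,Z,\nu,\omega$ denote the vectors with indices $1,\dots,n+1$. Lemma 3.2(a) and (13) give $|\theta|=o_p(T^{-1/4})$, and hence $\nu\simeq\theta+Z/\sqrt T$.

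For $j\le n$ we have $\nu_j+\frac12\nu_{j+1}=\langle B^jy,\hat\epsilon\rangle$. Solving backwards gives $|\nu-\nu_{n+1}\omega|\le2|\langle Y,\hat\epsilon\rangle|$. By (9), therefore,

$$\theta+Z/\sqrt T\simeq\nu_{n+1}\omega .$$

Take the inner product with $\omega$, noting that $1\le|\omega|^2\le\frac43$. Setting $z=-2$ in (12) gives $|\omega^\top\theta|=2^{-n-1}$, which is $O(T^{-1/2})$ by A3. Lemma 3.1 gives $\omega^\top Z=O_p(1)$. Thus $\nu_{n+1}=O_p(T^{-1/2})$, and

$$|\sqrt T\theta+Z|=O_p(1). \tag{14}$$

**Step 2: its sample moments.** The variables $Z_1,\dots,Z_{n+3}$ are centered and uncorrelated, with common variance $(T-m+1)/T$. Their joint fourth cumulants are uniformly $O(n^3/T)$. To see this, expand such a cumulant as $T^{-2}$ times a sum over four times. The summands are uniformly bounded, and by independence they vanish unless the four times lie within $3(n+3)$ of each other.

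For $k=0,1,2$, it follows that $\sum_{j=1}^{n+1}Z_jZ_{j+k}$ has variance $O(n+n^5/T)$. This sum therefore equals $n\mathbf 1_{\{k=0\}}+o_p(n)$. For $k,l\in\{1,2\}$, equations (13) and (14) and the Cauchy–Schwarz inequality now give

$$\begin{aligned}
T\langle B^kd,B^ld\rangle&=T\sum_j\theta_j\theta_{j+|k-l|}+o_p(1)=n\mathbf 1_{\{k=l\}}+o_p(n),\\
T\langle B^kd,\epsilon\rangle&=\sqrt T\sum_j\theta_jZ_{j+k}=o_p(n),\\
\langle B^kd,B^l\hat\epsilon\rangle&\simeq\theta_{l-k}=O_p(T^{-1/2}).
\end{aligned}$$

Let $v=(1,-1,-\frac12)^\top$ and $f=v^\top\hat x=-Bd-\frac12B^2d$. Since $\tilde\epsilon=\epsilon-\frac12Bd$, we obtain

$$\frac Tn\langle f,f\rangle\to_p\frac54,\qquad \frac Tn\langle f,\tilde\epsilon\rangle\to_p\frac12,\qquad \langle f,B^l\hat\epsilon\rangle=O_p(T^{-1/2})\quad(l=1,2). \tag{15}$$

**Step 3: the weights.** Regress $\sqrt{T/n}\,\tilde\epsilon$ on $(\sqrt{T/n}\,f,B\hat\epsilon,B^2\hat\epsilon)$, which is an invertible linear transform of $\hat x$. By (15) and Lemmas 3.3 and 3.4, the Gram matrix tends in probability to $\operatorname{diag}(\frac54,1,1)$, and the vector of cross products tends to $(\frac12,0,0)^\top$. The coefficients thus tend to $(\frac25,0,0)^\top$. Transforming back,

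$$\tilde\tau\to_p\tau^*+\tfrac25v=(\tfrac25,\tfrac1{10},-\tfrac15)^\top .$$

For $\eta\ge1$ this implies

$$\hat w_1-\hat w_2+\tfrac12\hat w_3\to_p10^\eta\big(4^{-\eta}-1+2^{-\eta-1}\big)<0. \tag{16}$$

**Step 4: selection.** Define $u$ and $\mu_j$ as in the proof of Theorem 3.5. The optimality conditions (11) still hold. On the event $\hat{\mathcal A}=\{2\}$ we have $u_1=u_3=0$ and $|u_2|\le(|s_2|+\mu_2)/G_{22}=O_p(1)$. So on this event, outside a set of vanishing probability, $\hat\tau_2>0$, and (11) and (16) give

$$v^\top(s-Gu)\le\mu_1-\mu_2+\tfrac12\mu_3\le0.$$

On the same event, (15) gives

$$\sqrt T\,v^\top(s-Gu)=T\langle f,\tilde\epsilon\rangle-\sqrt T\langle f,B\hat\epsilon\rangle u_2=\frac n2+o_p(n).$$

The probability that both displays hold tends to zero. Hence $P(\hat{\mathcal A}=\{2\})\to0$. □

## 5. CONCLUSION

To first order, estimating the innovations multiplies the regression score by $\beta^*(F)$. This fact follows from the normal equations and the state equation, and the oracle properties then take a few lines. Under A1–A3 and (3), they hold for the estimator of [7] when one order bound is exact, and for the rank-reduced estimator with any upper bounds. The oracle that these estimators match knows the zero coefficients but must still estimate the innovations.

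Proposition 4.2 shows that the unmodified procedure can fail when both bounds are too large, although it does not show failure for every such model. This may help to explain the poor results for least squares weights in Table 1 of [7], where both bounds exceed the true orders. As in the theorem of [7], we have not treated Lasso-based weights or data-driven choices of $n$ and $\lambda_T$.
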